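# On Feature Recovery from Superposition in Minimum-Norm Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overcomplete denoising autoencoders have long been seen to learn the features of sparse coding, although their objective does not ask for sparsity. We prove that they do so at the global optimum, for data that are sparse sums of $k$ unknown vectors in $\mathbb R^d$ with $k$ possibly far larger than $d$. Among two-layer ReLU networks of any width that denoise the training set, the one of least weight norm is unique. It has two neurons per feature, whose output weights are parallel to that feature and whose input weights are its hard-margin support vector machine. We prove this in two settings. The first allows correlated and hierarchical $s$-sparse codes at $d\asymp s^2\log k$, which is optimal up to the logarithm. The second uses only $k\,\mathrm{poly}(s)$ random examples, and the resulting network denoises every unseen sparse combination exactly.

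## 1 Introduction

Denoising is the training principle behind denoising autoencoders (Vincent et al., 2010) and diffusion models (Ho et al., 2020). Vincent et al. found that an overcomplete network trained to denoise image patches learns filters like those of sparse coding (Olshausen & Field, 1997). The same network trained with weight decay and no noise does not.

Recovering such features is now also a central goal of interpretability. There, a representation is thought to hold more features than it has dimensions, in *superposition*, and one seeks *monosemantic* neurons that each respond to a single feature (Elhage et al., 2022; Bricken et al., 2023). This raises the question:

> *When features outnumber dimensions, does the optimal denoiser recover them, with no sparsity penalty and no knowledge of how many there are?*

Zeno et al. (2023) gave the optimal denoiser a precise meaning. It is the two-layer ReLU network of least weight norm that maps a small ball around each training point to that point. They solved this problem for special configurations and left general multivariate data open. Their closed forms, and those used by Zeno et al. (2025), involve at most $d+1$ directions. To our knowledge, no solution was known for data in superposition.

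**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[t]_+=\max(t,0)$, and $\mathbf 1_A$ for the indicator vector of a set $A$. The noise radius $\rho\in(0,1/2)$ is fixed throughout. The letters $c,C$ denote positive constants that depend only on $\rho$, and $O(\cdot),\Omega(\cdot),\Theta(\cdot)$ hide absolute constants.

### 1.1 Our main results

Each data point is a sum of about $s$ of the unknown unit vectors $v_1,\dots,v_k\in\mathbb R^d$. A supervisor who knew which points contain $v_j$ could train a hard-margin support vector machine (SVM) to detect it. We show that the optimal denoiser builds all $k$ of these classifiers without labels.

**Theorem 1.1 (Informal).** *In each case below, the minimum-norm denoiser is unique and equals $\sum_j v_j\phi_j(y)$, where $\phi_j$ is a ramp from $0$ to $1$ across the SVM margin of feature $j$.*

- *For **closed families** of codes, with arbitrary correlations and hierarchies, this holds for random dictionaries once $d\ge Cs^2\log k$.*
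- *For **random codes**, it holds with $N=k\,\mathrm{poly}(s)$ examples and any sufficiently incoherent dictionary. For $s\asymp\log k$ one may take $N=k\,\mathrm{polylog}\,k$ and $d=\mathrm{polylog}\,k$.*

### 1.2 Related work

**Minimum-norm networks and denoisers.** The function-space view of weight decay goes back to Savarese et al. (2019) and Ongie et al. (2020). The closest work is Zeno et al. (2023), which treats collinear data, mutually obtuse rays, obtuse simplices and the equilateral triangle. Zeno et al. (2025) show that sums of orthogonal training points become stable points of the score flow. In these solutions the directions are read off from edges, faces or rays of the data. In our random model no feature is ever seen alone. Latourelle-Vigeant et al. (2026) analyze denoisers in the lazy regime, where features are not learned. We prove optimality by a dual certificate, as in super-resolution (Candès & Fernandez-Granda, 2014) and in the recovery of planted neurons from labels (Wang et al., 2022).

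**Dictionary learning.** Specially designed algorithms recover complete dictionaries (Spielman et al., 2012) and overcomplete ones (Arora et al., 2014; Barak et al., 2015). Global identifiability is known for factorization problems with a prescribed number of atoms and an explicit sparsity constraint or penalty (Hillar & Sommer, 2015; Sun & Huang, 2025). We use an $\ell_1$ inequality of the kind that appears in Spielman et al., with the proof method of Adamczak (2016).

**Theory of autoencoders on sparse data.** Rangamani et al. (2018) and Nguyen et al. (2019) give local guarantees near the true dictionary. Chen et al. (2025) prove recovery for a training rule that adapts the biases to a target activation frequency. Cui et al. (2025) obtain identifiability under extreme sparsity. In practice, sparsity penalties can merge a parent feature into its children, which is called absorption (Chanin et al., 2024). Our results concern the global optimum at unrestricted width, and Theorem 3.1 excludes absorption.

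## 2 Problem setting

**Definition 2.1 (Data).** A dictionary is a matrix $V=[v_1,\dots,v_k]\in\mathbb R^{d\times k}$ with unit columns. Its coherence is $\mu=\max_{j\ne l}|\langle v_j,v_l\rangle|$. A code is a set $A\subseteq[k]$, and it generates the point $x_A=V\mathbf 1_A$. The training set is $x_i=x_{A_i}$, $i\in[N]$. The learner sees only the points.

**Neural network functions.** We use two-layer ReLU networks with a skip connection,
$$f(y)=\sum_{r=1}^m a_r[\langle w_r,y\rangle+b_r]_++Wy+a_0,\qquad a_r,w_r\in\mathbb R^d .$$
The width $m$ is finite but unrestricted. The cost $R(f)$ is the infimum of $\frac12\sum_{r=1}^m(\|a_r\|^2+\|w_r\|^2)$ over all representations of $f$.

**Training objective.** Following Zeno et al. (2023), we call $f$ *feasible* if it meets the constraint in
$$\min_f R(f)\quad\text{subject to}\quad f(x_i+\xi)=x_i\ \text{ for all } i\in[N],\ \|\xi\|\le\rho. \tag{1}$$

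A *neuron* is a vector $\theta=(w,b)\in\mathbb R^{d+1}$ with $\|w\|=1$. For a given neuron we write
$$z(y)=\langle w,y\rangle+b,\qquad t_j=\langle w,v_j\rangle,\qquad \chi(A)=\mathbb 1(z(x_A)>0).$$
It is *admissible* on a family of codes if $|z(x_A)|\ge\rho$ for every member $A$. It is *monosemantic* on the family if, for some $j$, either $\chi$ or $1-\chi$ equals $\mathbb 1(j\in A)$ there. By default the family is the training set.

**Definition 2.2 (Max-margin denoiser).** Let $\bar x_j^+$ and $\bar x_j^-$ be a closest pair of points of $\mathrm{conv}\{x_i:j\in A_i\}$ and $\mathrm{conv}\{x_i:j\notin A_i\}$. Set
$$g_j=\|\bar x_j^+-\bar x_j^-\|,\qquad w_j^\star=\frac{\bar x_j^+-\bar x_j^-}{g_j},\qquad p_j=\frac{\bar x_j^++\bar x_j^-}2,\qquad h_j=\frac{g_j}2-\rho .$$
When every $h_j$ is positive, define
$$f^\star(y)=\sum_{j=1}^k\frac{v_j}{2h_j}\Big([\langle w_j^\star,y-p_j\rangle+h_j]_+-[\langle w_j^\star,y-p_j\rangle-h_j]_+\Big),\qquad R^\star=\sum_{j=1}^k\frac1{h_j}.$$

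The hyperplane through $p_j$ with normal $w_j^\star$ is the hard-margin SVM for the labels $\mathbb 1(j\in A_i)$, and its margin is $g_j/2$ (Bennett & Bredensteiner, 2000). Hence $f^\star$ is feasible and $R(f^\star)\le R^\star$.

## 3 Main results

To model a hierarchy, fix a partial order on $[k]$ in which $l\preceq j$ means that feature $j$ requires feature $l$. A code is *consistent* if it contains every feature required by its members. A family of consistent codes is *closed* if it contains every consistent subset of each member. The order may be trivial.

**Condition 3.1 (Closed families).** Let $\delta=\delta(\rho)>0$ be a sufficiently small constant.

1. The training codes form a closed family, each has size at most $s$, and every feature occurs.
2. $\big|\|Vu\|-\|u\|\big|\le\delta$ whenever $\|u\|_1\le2s$.

**Condition 3.2 (Random codes).** Let $C_0=C_0(\rho)$ be a sufficiently large constant, and let $n=Ns/k$.

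1. Each feature belongs to each $A_i$ independently with probability $s/k$, where $s\ge C_0\log k$.
2. $s^6\le n\le k^{1/10}$.
3. $\mu\le n^{-3/2}$.

Condition 3.1 describes a training set that covers the support of a distribution. It places no restriction on frequencies, so two features may occur together almost always. In Condition 3.2, $n$ is the expected number of occurrences of a feature. We have not optimized the exponents.

**Theorem 3.1 (Closed families).** *Under Condition 3.1, $f^\star$ is well defined and is the unique solution of (1).*

**Theorem 3.2 (Random codes).** *Under Condition 3.2, the following hold with probability at least $1-Ck^{-1/15}$, simultaneously for all dictionaries with $\mu\le n^{-3/2}$.*

1. *$f^\star$ is well defined and is the unique solution of (1).*
2. *$f^\star(x_A+\xi)=x_A$ for every code with $|A|\le2s$ and every $\|\xi\|\le\rho/2$.*
3. *Enlarge the training set by any codes of size at most $2s$. Let $f$ be feasible for the enlarged set and cost no more than its max-margin denoiser. Then all but a fraction $Cs^2/n$ of the cost of $f$ lies on neurons that are monosemantic on the enlarged set.*

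Thus $N\approx ks^5$ examples suffice. This is optimal up to the factor $s^5$, since for $N<k$ the equations $x_i=V\mathbf 1_{A_i}$ do not determine $V$ even when the codes are known. For $s\asymp\log k$, a random dictionary meets Condition 3.2 with $d\asymp\log^{19}k$. Part 3 shows that further examples, even adversarial ones, can move little weight away from monosemantic neurons.

The dimension needed for Theorem 3.1 is nearly the least at which monosemantic neurons can exist at all.

**Proposition 3.3 (Dimension).** *If the $v_j$ are independent and uniform on the sphere and $d\ge Cs^2\log k$, then item 2 of Condition 3.1 holds with probability at least $1-1/k$. Conversely, let $s\ge2$ and let $V$ be any dictionary. If every feature can be detected by a hyperplane on the family of all codes of size at most $s$, then $d\ge\frac13\min\{k,(s-1)^2\}$.*

The converse uses the rank–trace argument of Alon (2009). Sharper bounds for linear decoding are given by Garg et al. (2026). Finally, the results carry over to the usual Gaussian denoising loss at low noise.

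**Corollary 3.4 (Gaussian noise).** *Fix a training set for which $f^\star$ uniquely solves (1), and a width $m\ge2k$. Let $\lambda=e^{-\rho^2/(2\sigma^2)}$. Suppose $f_\sigma$ minimizes*
$$\frac1N\sum_i\mathbb E_{\xi\sim\mathcal N(0,\sigma^2I)}\|f(x_i+\xi)-x_i\|^2+\lambda R(f)$$
*over networks of width $m$, up to an error $o(\lambda)$. Then $f_\sigma\to f^\star$ locally uniformly as $\sigma\to0$.*

**Denoising performs supervised classification of every feature.** The objective (1) refers to neither $k$ nor $s$, and it uses no labels. Its solution nevertheless has exactly $2k$ neurons, gives the exact direction of every $v_j$, and detects each feature with the largest possible margin.

## 4 Proof overview

Both theorems rest on one certificate. Near a training point, a feasible network equals a known affine map. We test these maps against matrices $M_1,\dots,M_N\in\mathbb R^{d\times(d+1)}$ such that
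$$\sum_iM_i=0,\qquad \sum_{i:\,j\in A_i}M_i=G_j:=\frac{v_j\,(p_j^\top,1)}{h_j}\quad(j\in[k]). \tag{2}$$
For an admissible neuron, put $\Psi(\theta)=\sum_i\chi(A_i)M_i\theta$. The first equation in (2) gives $\Psi(-\theta)=\Psi(\theta)$.

A representation is *reduced* if the $w_r$ are unit vectors, the $a_r$ are nonzero, and the hyperplanes are distinct.

**Lemma 4.1 (Certificate).** *Suppose that every $h_j>0$, that the vectors $\mathbf 1_{A_i}$ affinely span $\mathbb R^k$, and that (2) holds.*

1. *Every feasible reduced network satisfies $\sum_r\langle a_r,\Psi(\theta_r)\rangle=R^\star$.*
2. *Every admissible monosemantic neuron satisfies $\|\Psi(\theta)\|\le1$.*
3. *If $\|\Psi(\theta)\|<1$ for all other admissible neurons, then $f^\star$ is the unique solution of (1).*

The next lemma explains why noise favors monosemantic neurons. A neuron that serves several features must divide its norm among them, but it loses the full clearance $2\rho$ on each.

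**Lemma 4.2 (Sharing is costly).** *There is $c>0$ such that the following holds when $\mu,\kappa\le c$. Let $|J|\ge2$, and suppose that for every $j\in J$,*
$$|t_j|\ge\rho,\qquad |T_j|\le\frac{|t_j|-2\rho}{1-2\rho}+\kappa .$$
*Then $\|\sum_{j\in J}T_jv_j\|\le1-c$.*

### 4.1 Closed families

A closed family contains pairs of codes that differ in a single feature $j$. We show that $p_j$ is close to an average of the midpoints of such pairs, and we place the matrices $M_i$ on these pairs. A neuron that is neither constant nor monosemantic cuts pairs belonging to at least two features, so Lemma 4.2 applies.

### 4.2 Random codes

A random sample has no such pairs. The following lemmas hold under Condition 3.2, on an event of probability at least $1-Ck^{-1/15}$ that depends only on the codes.

**First step.** We solve (2) with matrices that are all small. A neuron then gains little by memorizing a few examples.

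**Lemma 4.3.** *The vectors $\mathbf 1_{A_i}$ affinely span $\mathbb R^k$. For arbitrary matrices $G_j$, the linear system (2) has a solution with $\max_i\|M_i\|=O(\sqrt s/n)\max_j\|G_j\|$.*

**Second step.** A neuron can flip one example by tilting through an angle of order $\rho/\sqrt s$. We must therefore locate $p_j$ more precisely than that.

**Lemma 4.4.** *For every $j$, the vector $\Delta_j=p_j-v_j/2$ and the gap $g_j$ satisfy*
$$\|\Delta_j\|\le\frac{\rho}{32\sqrt s},\qquad|\langle v_j,\Delta_j\rangle|\le2\mu s,\qquad|g_j-1|=O(s/n),\qquad\|g_jw_j^\star-v_j\|=O(\sqrt{s/n}).$$

**Third step.** Together, these estimates give a strict gap for every competing neuron.

**Lemma 4.5.** *Let $\mathcal C$ be a family of codes of size at most $2s$ that contains the sample. If $\theta$ is admissible but not monosemantic on $\mathcal C$, then $\|\Psi(\theta)\|\le1-c/s$.*

## 5 Conclusion

We have solved the minimum-norm denoising problem for two models of sparse data in superposition. In both, noise and weight decay alone identify the dictionary, its size, and the best linear detector of each feature.

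The results concern binary codes and global optima. They do not show that gradient descent finds the optimum. For random codes, exact uniqueness is proved only in the range of sample sizes given by Condition 3.2. For larger samples we prove the approximate statement in part 3 of Theorem 3.2. Real-valued codes and training dynamics remain open.

## Appendix A: Preliminary lemmas

**Lemma A.1.** *Every network has a reduced representation, and in it $R(f)=\sum_r\|a_r\|$. If $f$ is feasible, all neurons of this representation are admissible.*

*Proof.* Start from any representation. Absorb the terms with $w_r=0$ into $a_0$ and rescale the others so that $\|w_r\|=1$. By the AM–GM inequality, the resulting sum $\sum_r\|a_r\|$ is at most the original penalty, and a balanced scaling attains it.

Since $[z]_+=[-z]_++z$, a neuron can be reoriented by changing only the affine part. We can therefore merge neurons that share a hyperplane and delete zero terms without increasing the sum.

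In the resulting representation, the Jacobian of $f$ jumps by $a_rw_r^\top\neq0$ across a generic point of the $r$-th hyperplane. So $f$ determines the hyperplanes and the $a_r$, which gives the formula for $R(f)$. For the same reason, no hyperplane meets an open ball on which $f$ is constant. ∎

**Lemma A.2.** *For every $u$, $\big|\|Vu\|^2-\|u\|^2\big|\le\mu\|u\|_1^2$. For every neuron and every set $J$, $\sum_{j\in J}t_j^2\le1+\mu|J|$. If $\tau>0$ and $\tau^2\ge2\mu$, at most $2/\tau^2$ features have $|t_j|\ge\tau$.*

*Proof.* Expanding the square gives the first claim. It implies that the submatrix $V_J$ has squared operator norm at most $1+\mu|J|$, which gives the second. For $J=\{j:|t_j|\ge\tau\}$ we obtain $|J|\tau^2\le1+|J|\tau^2/2$. ∎

*Proof of Lemma 4.1.* (1) By Lemma A.1 the activation pattern is constant near each $x_i$. Comparing affine maps there gives
$$[W,a_0]+\sum_r\chi_r(A_i)\,a_r\theta_r^\top=[0,x_i]=\sum_{j\in A_i}[0,v_j]. \tag{3}$$
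Take the Frobenius inner product with $M_i$ and sum over $i$. By (2), the left side becomes $\sum_r\langle a_r,\Psi(\theta_r)\rangle$. The right side becomes $\sum_j\langle G_j,[0,v_j]\rangle=R^\star$.

(2) Orient the neuron so that $\chi(A)=\mathbb 1(j\in A)$. Then $\Psi(\theta)=z(p_j)v_j/h_j$. Admissibility and convexity give $z(\bar x_j^+)\ge\rho$ and $z(\bar x_j^-)\le-\rho$. Since $z(\bar x_j^\pm)=z(p_j)\pm\frac{g_j}2\langle w,w_j^\star\rangle$, we get
$$|z(p_j)|\le\frac{g_j}2\langle w,w_j^\star\rangle-\rho\le h_j .$$
Equality throughout forces $w=w_j^\star$ and $z(p_j)=\pm h_j$. These are the two neurons $\theta_j^\pm$ of $f^\star$.

(3) Parts 1 and 2 and the hypothesis give $R^\star\le\sum_r\|a_r\|=R(f)$ for every feasible $f$. Hence $f^\star$ is optimal. In any optimal $f$, every neuron has $\|\Psi(\theta_r)\|=1$, so after reorientation it is one of the $\theta_j^\pm$.

Let $a_j^\pm$ be their output weights. The codes affinely span $\mathbb R^k$, so (3) forces
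$$[W,a_0]=0,\qquad a_j^+\theta_j^{+\top}+a_j^-\theta_j^{-\top}=[0,v_j].$$
The vectors $\theta_j^+$ and $\theta_j^-$ are linearly independent. So the weights are determined, and $f=f^\star$. ∎

*Proof of Lemma 4.2.* Lemma A.2 gives $|J|\le2/\rho^2$ and $\sum_{j\in J}t_j^2\le1+C\mu$. Each $j\in J$ has a companion $l\in J$ with $t_l^2\ge\rho^2$. For small $\mu$ this gives $|t_j|\le1-\rho^2/4$. Therefore
$$|t_j|-2\rho\le(1-2\rho-\rho^3/2)|t_j|,\qquad\text{so}\qquad|T_j|\le(1-\rho^3/2)|t_j|+\kappa .$$
Using Lemma A.2 again,
$$\Big\|\sum_{j\in J}T_jv_j\Big\|\le(1+C\mu)\big[(1-\rho^3/2)(1+C\mu)+C\kappa\big].$$
This is at most $1-\rho^3/4$ when $\mu$ and $\kappa$ are small. ∎

## Appendix B: Closed families

We prove Theorem 3.1. Applying Condition 3.1 to $u=e_j+e_l$ gives $\mu\le2\delta$.

Call two training codes a *$j$-edge* if they differ only in feature $j$. Let $B_j=\{l:l\preceq j\}$. By closedness, $B_j$ and $B_j\setminus\{j\}$ form a $j$-edge. Hence the codes affinely span $\mathbb R^k$, and $g_j\le1$.

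### B.1 Construction of the certificate

Fix $j$ and write $\bar x_j^\pm=V\bar m^\pm$. Here $\bar m^+=\sum_{A\ni j}\alpha_{jA}\mathbf 1_A$ is a convex combination of codes containing $j$, and $\bar m^-$ is a convex combination of the other codes.

Put $u=\bar m^+-\bar m^--e_j$, whose $j$-th coordinate is zero. Condition 3.1 gives
$$\sqrt{1+\|u\|^2}\le g_j+\delta\le1+\delta .$$
Hence $g_j\ge1-\delta$, so $h_j>0$, and $\|u\|^2\le3\delta$.

For a code $A\ni j$, let $A^{j+}=A\setminus\{l:l\succ j\}$ and $A^{j-}=A^{j+}\setminus\{j\}$. Both are consistent subsets of $A$, so they form a $j$-edge. Its midpoint is $y_{jA}=x_{A^{j+}}-v_j/2$.

A consistent code without $j$ contains no $l\succ j$. So $\bar m^+$ and $u$ have the same restriction $u'$ to $\{l:l\succ j\}$, and
$$\zeta_j:=p_j-\sum_{A\ni j}\alpha_{jA}\,y_{jA}=V(u'-u/2).$$
The entries of $u'-u/2$ are $\pm u_l/2$. Condition 3.1 therefore gives $\|\zeta_j\|\le\|u\|/2+\delta\le2\sqrt\delta$.

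Start with all $M_i=0$. For each $j$ and each $A\ni j$, add the matrix $\alpha_{jA}\,v_j\big((y_{jA}+\zeta_j)^\top,1\big)/h_j$ at the example $A^{j+}$ and subtract it at $A^{j-}$. The two codes differ only in $j$, so (2) holds. Moreover $\Psi(\theta)=\sum_jT_jv_j$, where
$$T_j=\frac1{h_j}\sum_{A\ni j}\alpha_{jA}\big(\chi(A^{j+})-\chi(A^{j-})\big)\,z(y_{jA}+\zeta_j).$$

### B.2 Verification

Let $\theta$ be admissible, and let $J$ be the set of features $j$ for which $\chi$ changes along some $j$-edge. Then $T_j=0$ for $j\notin J$.

**Case $J=\emptyset$.** Here $\Psi(\theta)=0$.

**Case $J=\{j\}$.** Deleting maximal elements one at a time joins any code without $j$ to $\emptyset$. Deleting maximal elements outside $B_j$ joins any code containing $j$ to $B_j$. These paths stay in the family and use no $j$-edge. So $\chi$ is constant on each of the two classes, and it differs between them. The neuron is monosemantic.

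**Case $|J|\ge2$.** At the ends of a $j$-edge along which $\chi$ changes, $z$ has opposite signs and magnitude at least $\rho$. Hence $|t_j|\ge2\rho$, and $|z|\le|t_j|/2-\rho$ at the midpoint. For $j\in J$ this gives
$$|T_j|\le\frac{|t_j|/2-\rho+2\sqrt\delta}{(1-\delta)/2-\rho}\le\frac{|t_j|-2\rho}{1-2\rho}+C\sqrt\delta .$$
Lemma 4.2 now gives $\|\Psi(\theta)\|<1$.

Lemma 4.1 completes the proof. ∎

## Appendix C: Random codes

Let $\epsilon\le1/10$ be a small constant depending on $\rho$, to be fixed in Section C.3. We choose $C_0$ afterwards, so $s$ is as large as needed in terms of $\rho$ and $\epsilon$. Note that $\mu\le s^{-9}$ and $N\le k^2$.

### C.1 Useful lemmas

Consider the bipartite graph that joins example $i$ to the features in $A_i$.

**Lemma C.1.** *With probability at least $1-Ck^{-1/15}$, the following hold.*

1. *Every $|A_i|$ lies in $(1\pm\epsilon)s$, and every feature occurs in between $n/2$ and $2n$ examples.*
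2. *The subgraph induced by the ball of radius 4 around any feature is a tree plus at most one edge.*

*In particular, any two features occur together in at most two examples.*

*Proof.* Item 1 follows from the Chernoff bound and a union bound over at most $2k^2$ vertices.

For item 2, run breadth-first search to depth 4 from a feature, examining only pairs that lead to undiscovered vertices. Under item 1 the search finds $O(n^2s)$ examples and $O(n^2s^2)$ features. Given any search outcome of this size, the unexamined pairs among these vertices are edges independently with probability $s/k$. Two or more are present with probability $O((n^4s^4/k)^2)$. A union bound over the features gives $O(n^8s^8/k)=O(k^{-1/15})$.

Finally, three examples sharing two features would create two non-tree edges. ∎

**Lemma C.2.** *With probability at least $1-2k^{-2}$, all $y_0\in\mathbb R$ and $y\in\mathbb R^k$ satisfy*
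$$\sum_i\Big|y_0+\sum_{j\in A_i}y_j\Big|\ge\gamma\|y\|_1,\qquad\text{where }\gamma=\Omega(n/\sqrt s).$$

*Proof.* Let $X_i=\mathbf 1_{A_{2i-1}}-\mathbf 1_{A_{2i}}$ for $i\le N/2$. The left side is at least $\sum_i|\langle y,X_i\rangle|$. We may assume $\|y\|_1=1$.

The map $y\mapsto\mathbb E|\langle y,X_1\rangle|$ is convex and invariant under permutations and sign changes. It is therefore at least $k^{-1}\mathbb E|\sum_lX_{1l}|$. The sum $\sum_lX_{1l}$ has second moment $\Theta(s)$ and fourth moment $O(s^2)$, so Hölder's inequality gives $\mathbb E|\sum_lX_{1l}|=\Omega(\sqrt s)$. Thus $\sum_i\mathbb E|\langle y,X_i\rangle|=\Omega(n/\sqrt s)$.

Let $Z$ be the largest absolute deviation of $\sum_i|\langle y,X_i\rangle|$ from its mean over $\|y\|_1\le1$. We use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12): for independent signs $\varepsilon_i$, a bounded set $T$ and a convex increasing $F$,
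$$\mathbb EF\Big(\tfrac12\sup_{\tau\in T}\Big|\sum_i\varepsilon_i|\tau_i|\Big|\Big)\le\mathbb EF\Big(\sup_{\tau\in T}\Big|\sum_i\varepsilon_i\tau_i\Big|\Big).$$
Together with symmetrization, it gives for $0<\nu\le1/4$
$$\mathbb Ee^{\nu Z}\le\mathbb Ee^{4\nu\|\sum_i\varepsilon_iX_i\|_\infty}\le2k\Big(1+\frac{2s}k(\cosh4\nu-1)\Big)^{N/2}\le2k\,e^{16\nu^2n}.$$
Take $\nu=\sqrt{\log k/n}$. Then $Z\le19\sqrt{n\log k}$ with probability at least $1-2k^{-2}$. Since $\log k\le s$ and $n\ge s^6$, this bound is $O(s^{-2})\cdot n/\sqrt s$. ∎

From now on we work on the events of Lemmas C.1 and C.2.

### C.2 First step

*Proof of Lemma 4.3.* By Lemma C.2, no nonzero affine function vanishes on all the codes, so they affinely span $\mathbb R^k$.

Let $Y_0,\dots,Y_k\in\mathbb R^{d\times(d+1)}$. Apply Lemma C.2 to $y_j=\langle\Gamma,Y_j\rangle$, where $\Gamma$ is a standard Gaussian matrix, and take expectations over $\Gamma$. This gives
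$$\sum_i\Big\|Y_0+\sum_{j\in A_i}Y_j\Big\|\ge\gamma\sum_{j\ge1}\|Y_j\| .$$
Let $B=\max_j\|G_j\|$, and consider the compact convex set
$$\Big\{\Big(\sum_iM_i,\ \Big(\sum_{i:\,j\in A_i}M_i\Big)_{j\in[k]}\Big):\ \max_i\|M_i\|\le B/\gamma\Big\}.$$
Its support function at $(Y_0,\dots,Y_k)$ equals
$$\frac B\gamma\sum_i\Big\|Y_0+\sum_{j\in A_i}Y_j\Big\|\ \ge\ B\sum_{j\ge1}\|Y_j\|\ \ge\ \sum_{j\ge1}\langle G_j,Y_j\rangle .$$
So the set contains $(0,G_1,\dots,G_k)$. ∎

### C.3 Second step

*Proof of Lemma 4.4.* Fix $j$, and call an example *positive* if it contains $j$ and *negative* otherwise. Let $P$ be the set of positive examples, $U=\bigcup_{i\in P}A_i\setminus\{j\}$, and $Q$ the set of negative examples that meet $U$. These are the first three layers of the ball around $j$. Lemma C.1 gives three facts.

- Each feature of $U$ lies in one positive example, except for at most one feature, which lies in two.
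- Each example of $Q$ meets $U$ once, except for at most one example, which meets it twice.
- Each feature outside $U$ lies in at most two examples of $Q$.

In particular $|U|=\Theta(ns)$ and $|Q|=\Theta(n^2s)$.

For $i\in P$, let $U_i$ be the set of features of $A_i$ that lie in no other positive example. These sets are disjoint and have size $(1\pm2\epsilon)s$. Define
$$\varphi=\sum_{i\in P}\frac{\mathbf 1_{U_i}}{|U_i|},\qquad\Phi=\|\varphi\|^2=\sum_{i\in P}\frac1{|U_i|}=\Theta(n/s).$$

For convex weights $\alpha$ on the positive examples and $\beta$ on the negative ones, put
$$m^+=\sum_i\alpha_i\mathbf 1_{A_i\setminus\{j\}},\qquad m^-=\sum_i\beta_i\mathbf 1_{A_i},\qquad u=m^+-m^- .$$
The corresponding points of the two convex hulls differ by $v_j+Vu$. By Lemma A.2,
$$\big|\|v_j+Vu\|^2-1-\|u\|^2\big|\le16\mu s^2\le\epsilon/n. \tag{4}$$

**Upper bound.** Try $\alpha_i=1/(\Phi|U_i|)$ and $\beta$ uniform on $Q$. Then $m^+$ equals $\varphi/\Phi$ apart from at most one entry of size $O(1/n)$. So $\|m^+\|^2\le1/\Phi+O(n^{-2})$.

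Every example of $Q$ meets $U$, so $\langle m^+,m^-\rangle\ge\min_i\alpha_i\ge(1-2\epsilon)/(s\Phi)$.

On $U$, the entries of $m^-$ are $O(1/(ns))$ and sum to at most $2$. Off $U$, they are $O(1/(n^2s))$ and sum to at most $2s$. Hence $\|m^-\|^2=O(1/(ns))$.

From now on let $\alpha,\beta$ be weights of the closest pair $\bar x_j^\pm$. Comparing with the trial weights through (4) gives
$$\|u\|^2\le\frac1\Phi\Big(1-\frac2s\Big)+O(\epsilon/n). \tag{5}$$
In particular $\|u\|^2=O(s/n)$.

**Lower bound.** Off $U$ we have $u=-m^-$. Therefore
$$D:=\sum_{l\notin U}u_l^2\ \ge\ \sum_i\beta_i^2\,|A_i\setminus U|\ \ge\ \frac s2\|\beta\|^2. \tag{6}$$
With (5), this gives $\|\beta\|_\infty=O(n^{-1/2})\le\epsilon$. Next, $\langle\varphi,m^+\rangle=1$, while
$$\langle\varphi,m^-\rangle\le\frac{1+3\epsilon}s\sum_i\beta_i|A_i\cap U|\le\frac{(1+3\epsilon)(1+\|\beta\|_\infty)}s\le\frac{1+5\epsilon}s .$$
By the Cauchy–Schwarz inequality,
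$$\sum_{l\in U}u_l^2\ge\frac{\langle\varphi,u\rangle^2}\Phi\ge\frac1\Phi\Big(1-\frac2s\Big)-O(\epsilon/n).$$

**Comparison.** Subtracting the last bound from (5) leaves $D=O(\epsilon/n)$. By (6), $\|\beta\|^2=O(\epsilon/(ns))$. Each feature occurs in at most $2n$ examples, so
$$\sum_{l\in U}(m_l^-)^2\le2n\sum_i\beta_i^2|A_i\cap U|\le4n\|\beta\|^2=O(\epsilon/s).$$
Thus $\|m^-\|^2=O(\epsilon/s)$, and the same bound holds for $m^+=m^-+u$.

Since $\Delta_j=V(m^++m^-)/2$, Lemma A.2 gives $\|\Delta_j\|^2=O(\epsilon/s)$. We fix $\epsilon$ so small that this yields $\|\Delta_j\|\le\rho/(32\sqrt s)$.

The vector $(m^++m^-)/2$ has $j$-th coordinate zero and $\ell_1$ norm at most $2s$. Hence $|\langle v_j,\Delta_j\rangle|\le2\mu s$. The last two claims follow from (4), (5), Lemma A.2 and the identity $g_jw_j^\star-v_j=Vu$. ∎

### C.4 Third step

Lemma 4.4 gives $h_j=\frac12-\rho+O(s/n)>0$ and $\|G_j\|\le C$. By Lemma 4.3 we may fix a solution of (2) with $\|M_i\|\le C\sqrt s/n$. Every code of size at most $2s$ has $\|x_A\|\le2\sqrt s$.

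*Proof of Lemma 4.5.* If $\chi$ is constant on the sample, then $\Psi(\theta)=0$. Otherwise $|b|\le2\sqrt s$. Orient the neuron so that $b\le0$, and put
$$J=\{j:b+t_j>0\},\qquad\kappa=2s^{-3/2}.$$

We first locate the bias. The set $H_1=\{l:|t_l|\ge s^{-5/2}\}$ has at most $2s^5$ elements by Lemma A.2. At most $4ns^5<N$ examples meet it. So some example has $|z(x_i)-b|\le\kappa$, and admissibility gives $b\le-\rho+\kappa$.

For each $j$, at most $4s^5<n/2$ examples contain both $j$ and a different element of $H_1$. So some example has $|z(x_i)-b-t_j|\le\kappa$, which gives $|b+t_j|\ge\rho-\kappa$. Hence every $j\in J$ satisfies
$$t_j\ge2\rho-2\kappa\ge\rho,\qquad|b+t_j/2|\le t_j/2-\rho+\kappa. \tag{7}$$
In particular $|J|\le2/\rho^2$.

We next compare $\chi(A_i)$ with $|A_i\cap J|$. The set $H_2=\{l:|t_l|\ge\rho/(4s)\}$ contains $J$ and has at most $Cs^2$ elements. If $A_i$ avoids $H_2$, then $z(x_i)$ is within $\rho/2$ of $b$. If $A_i\cap H_2=\{l\}$, it is within $\rho/2$ of $b+t_l$. In both cases admissibility gives $\chi(A_i)=|A_i\cap J|$.

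At most $|H_2|^2\le Cs^4$ examples remain, and on each of them the two quantities differ by at most $C$. By (2), $\sum_i|A_i\cap J|M_i=\sum_{j\in J}G_j$. Therefore
$$\Big\|\Psi(\theta)-\sum_{j\in J}\frac{z(p_j)}{h_j}v_j\Big\|\le Cs^4\,\frac{\sqrt s}n\,\|\theta\|\le Cs^{-3/2}\|\theta\|. \tag{8}$$
If $J\neq\emptyset$, then $|b|\le1$ and so $\|\theta\|\le2$. Recall also that $z(p_j)=b+t_j/2+\langle w,\Delta_j\rangle$.

**Case $J=\emptyset$.** Since $\|\theta\|\le3\sqrt s$, (8) gives $\|\Psi(\theta)\|\le C/s\le1/2$.

**Case $|J|\ge2$.** By (7) and Lemma 4.4,
$$\frac{|z(p_j)|}{h_j}\le\frac{t_j-2\rho}{1-2\rho}+Cs^{-1/2}\qquad(j\in J).$$
Lemma 4.2 and (8) give $\|\Psi(\theta)\|\le1-c$.

**Case $J=\{j\}$.** The neuron is not monosemantic, so some $A\in\mathcal C$ has $\chi(A)\ne\mathbb 1(j\in A)$. Then $z(x_A)$ and $b+t_j\mathbb 1(j\in A)$ have opposite signs. Admissibility gives $|\langle w,x_{A\setminus\{j\}}\rangle|\ge\rho$.

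Write $w=t_jv_j+w'$ with $w'\perp v_j$, and let $r=\|w'\|$. Then $\rho\le2r\sqrt s+2\mu s$, so
$$r\ge\frac\rho{4\sqrt s}\ge8\|\Delta_j\| .$$
Using $t_j\le1-r^2/2$, (7) and Lemma 4.4, we obtain
$$|z(p_j)|\le\frac12-\rho-\frac{r^2}4+\kappa+2\mu s+r\|\Delta_j\|\le\frac12-\rho-\frac{\rho^2}{128s}+2\kappa .$$
The terms $\kappa$, $|h_j-\frac12+\rho|$ and the error in (8) are all at most $Cs^{-3/2}$. For large $s$ we conclude that $\|\Psi(\theta)\|\le1-c/s$. ∎

### C.5 Proof of Theorem 3.2

(1) Apply Lemma 4.5 with $\mathcal C$ equal to the sample, and then Lemma 4.1.

(2) For $|A|\le2s$, Lemma 4.4 gives
$$\langle w_j^\star,x_A-p_j\rangle=\mathbb 1(j\in A)-\tfrac12+O(s/\sqrt n).$$
After adding $\xi$ with $\|\xi\|\le\rho/2$, this quantity keeps its sign. Its magnitude is at least $\frac12-\frac\rho2-O(s^{-2})\ge h_j$. So the $j$-th term of $f^\star$ equals $\mathbb 1(j\in A)v_j$.

(3) Projecting on $v_j$ shows that every gap of the enlarged set is at least $1-4\mu s$. Its max-margin denoiser is therefore well defined and costs at most $R^\star+Cks/n$.

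Write $f$ in reduced form, and let $S$ be the sum of $\|a_r\|$ over neurons that are not monosemantic on the enlarged set. The network $f$ is also feasible for the original sample. Lemmas 4.1 and 4.5 give
$$R^\star\le R(f)-\frac csS\le R^\star+\frac{Cks}n-\frac csS .$$
Hence $S\le Cks^2/n$, while $R(f)\ge R^\star\ge k$. ∎

## Appendix D: Dimension and Gaussian noise

*Proof of Proposition 3.3.* Let $\Gamma$ be a standard Gaussian $d\times k$ matrix, $g$ a standard Gaussian vector, and $T\subset\mathbb R^k$ a bounded set. The matrix deviation inequality (Liaw et al., 2017) states that, with probability at least $1-e^{-\tau^2}$,
$$\sup_{u\in T}\big|\|\Gamma u\|-\sqrt d\,\|u\|\big|=O\Big(\mathbb E\sup_{u\in T}|\langle g,u\rangle|+\tau\sup_{u\in T}\|u\|\Big).$$
Take $T$ to be the unit $\ell_1$ ball and $\tau=\sqrt{\log k}$. Then $\Gamma/\sqrt d$ changes the length of every $u$ by at most $O(\sqrt{\log k/d})\|u\|_1$. In particular, normalizing its columns moves each by $O(\sqrt{\log k/d})$. The normalized matrix has the law of $V$ and obeys the same bound. This proves the first claim.

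For the converse, let $w_j$ satisfy $\langle w_j,x_A\rangle>\langle w_j,x_B\rangle$ whenever $j\in A$, $j\notin B$ and $|A|,|B|\le s$. Scale it so that $\langle w_j,v_j\rangle=1$, and let $K_{jl}=\langle w_j,v_l\rangle$.

Take any $s-1$ or fewer features other than $j$. Place those with $K_{jl}<0$ in $A$, together with $j$, and the rest in $B$. This shows that their values $|K_{jl}|$ sum to less than $1$.

So in each row, the $s-1$ off-diagonal entries of largest magnitude have squares summing to at most $1$. All other off-diagonal entries have magnitude at most $1/(s-1)$. Hence
$$d\ge\operatorname{rank}K\ge\frac{(\operatorname{tr}K)^2}{\|K\|^2}\ge\frac k{2+k/(s-1)^2}\ge\frac13\min\{k,(s-1)^2\}.\qquad∎$$

*Proof of Corollary 3.4.* Take $\rho'>\rho$ close to $\rho$. The max-margin denoiser with radius $\rho'$ is bounded and is exact on the balls of that radius. Its Gaussian loss is therefore $o(\lambda)$. Comparing with it and letting $\rho'\downarrow\rho$ shows that $\limsup R(f_\sigma)\le R(f^\star)$ and that the loss of $f_\sigma$ is at most a constant times $\lambda$.

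For $\rho''<\rho$, the Gaussian density on the ball of radius $\rho''$, divided by $\lambda$, tends to infinity uniformly. Hence $f_\sigma\to x_i$ in $L^2$ on the ball of radius $\rho''$ around $x_i$.

Write $f_\sigma$ in reduced form with all $b_r\le0$. Any sequence $\sigma\to0$ has a subsequence along which the $a_r$ and $w_r$ converge and each $b_r$ converges in $[-\infty,0]$. Along it, the ReLU part converges locally uniformly. The $L^2$ convergence on a ball then forces the affine part to converge as well.

The limit is a feasible network of cost at most $R(f^\star)$, so it equals $f^\star$. Since every sequence has such a subsequence, $f_\sigma\to f^\star$. ∎
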